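# On the Power of Randomness for Minimizing Structured Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f_{A,b}(x)=\frac12x^\top Ax-\langle b,x\rangle$ from exact gradient queries. When only the condition number $\kappa$ of $A$ is known, randomization does not improve on the rate $\sqrt\kappa\log(1/\epsilon)$. We show that on structured instances it can give an exponential improvement.

Suppose that some unknown nonnegative combination of $m$ known positive semidefinite matrices preconditions $A$ to condition number $\kappa_\star$. We give a randomized algorithm that uses $\sqrt{\kappa_\star}\,\mathrm{polylog}(md\kappa/\epsilon)$ queries in dimension $d$. This is the accelerated rate of the unknown preconditioner, and it is optimal up to logarithms.

Two lower bounds show that this rate needs both randomness and a quadratic objective. On symmetric diagonally dominant matrices, where $\kappa_\star=1$, every deterministic algorithm needs $\Omega(\min\{\sqrt\kappa\log(1/\epsilon),\sqrt d\})$ queries. On smooth convex functions that need not be quadratic, even randomized algorithms need $\Omega(\kappa_\star)$ queries.

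## 1 Introduction

A first-order method for minimizing $f_{A,b}$ sees the matrix $A\succ0$ only through products $Av$. If $A$ has condition number at most $\kappa$, conjugate gradient reaches relative error $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ products. In high dimension no deterministic method does better (Nemirovski and Yudin, 1983).

Simchowitz (2018) singled out two resources that might beat this rate. The algorithm can toss coins, and a quadratic has the same Hessian everywhere, so a probe at one point is informative about every other point. He proved that $\Omega(\sqrt\kappa)$ queries are needed nonetheless. Later work recovered the factor $\log(1/\epsilon)$ as well.

These randomized lower bounds use rotationally invariant distributions. Many matrices of interest are instead sums of known pieces with unknown coefficients, or are spectrally close to such sums. Examples include graph Laplacians, stiffness matrices on a known mesh, weighted least squares matrices with a known design, and badly scaled versions of well-conditioned matrices. Given the coefficients, one could precondition and replace $\kappa$ by a much smaller number $\kappa_\star$. What does it cost not to know them?

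The answer depends on the two resources above.

- **Randomized algorithms, quadratic objectives:** It costs only logarithmic factors. For every finite collection of pieces, $\widetilde O(\sqrt{\kappa_\star})$ queries suffice.
- **Deterministic algorithms:** The structure can be worthless. On symmetric diagonally dominant (SDD) matrices, no method improves on the worst-case rate of conjugate gradient until it has made $\Omega(\sqrt d)$ queries.
- **Non-quadratic objectives:** Acceleration is lost. With an unknown SDD preconditioner, randomized algorithms need $\Omega(\kappa_\star)$ queries.

In particular, randomized and deterministic gradient complexity are exponentially separated on a standard class of convex problems with a noiseless oracle.

### 1.1 Proof Ideas and Organization

Finding a preconditioner means finding $B$ in a known cone with $A\preceq B\preceq\kappa_\star A$. This is a mixed packing and covering semidefinite program, and multiplicative weights methods pay a power of $\kappa_\star$ in iterations to solve it. We avoid this cost in two steps.

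First, we let the preconditioner leave the cone. A short matrix inequality shows that a harmonic average of matrices, each satisfying one suitable trace bound, satisfies an operator norm bound. No bound on the norms of the individual matrices is needed. Using this once for each side of the program leaves a scalar problem: choose weights within a budget so that $\operatorname{tr}(ZB^{-1})$ is small. The matrix $Z$ is unknown, but we can sample from $\mathcal N(0,Z)$.

Second, we solve this problem from polylogarithmically many samples. A minimizer of the empirical objective may overfit, but duality shows that its *value* is reliable. Entropic projections then find weights which fresh samples certify to be within half a budget of a good solution. We commit to these weights and repeat with half the budget.

Both lower bounds embed a path in a diagonally dominant matrix, with each vertex represented by a sign vector. Against a deterministic algorithm, the pigeonhole principle supplies sparse sign vectors that are almost orthogonal to all past queries. Against a randomized algorithm, a non-quadratic objective switches off the edges that the algorithm has not reached.

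**Organization:** Section 2 states the results and discusses related work. Section 3 states the main components and derives the upper bound from them. Sections 4 and 5 prove these components. Sections 6 and 7 prove the lower bounds.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a vector, $\|w\|_1$ is the $\ell_1$ norm, inequalities are entrywise, and $w_+$ is the positive part. For $X\succeq0$, let $\|X\|_p=(\operatorname{tr}X^p)^{1/p}$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides universal constants.

A symmetric matrix is SDD if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. A point $\hat x$ is an *$\epsilon$-minimizer* of $f$ if
$$f(\hat x)-\min f\le\epsilon\,(f(0)-\min f).$$

## 2 Main Results

We use the query model of Simchowitz (2018).

**Definition 2.1 (Query Algorithm).** A $T$-query algorithm receives $b\in\mathbb R^d$, adaptively chooses vectors $v_1,\dots,v_T$, observes the exact products $Av_t$, and returns an output. It is *randomized* if its choices may depend on an independent random seed. Computation between queries is not counted.

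Since $\nabla f_{A,b}(v)=Av-b$, a product is equivalent to a gradient.

**Definition 2.2 (Dictionary Class).** A dictionary is a known list $\mathcal M=(M_1,\dots,M_m)$ of nonzero positive semidefinite $d\times d$ matrices. For $w\ge0$, let $B(w)=\sum_ew_eM_e$. The class $\mathcal Q(\mathcal M,\kappa_\star,\kappa)$ consists of all $A$ such that
$$I\preceq A\preceq\kappa I\qquad\text{and}\qquad A\preceq B(w_\star)\preceq\kappa_\star A\quad\text{for some }w_\star\ge0 .$$
The algorithm knows $\mathcal M$, $\kappa_\star$ and $\kappa$. It does not know $w_\star$.

**Theorem 2.1 (Accelerated Rate with an Unknown Preconditioner).** Let $d\ge2$, $\kappa\ge3$ and $\delta,\epsilon\in(0,\frac12]$. Put $L=\log(md\log(\kappa)/\delta)$. For every dictionary there is a randomized algorithm that makes
$$O\big((\sqrt{\kappa_\star}\,L^4+L^9)\log\kappa\big)$$
queries and, for every $A\in\mathcal Q(\mathcal M,\kappa_\star,\kappa)$, returns with probability at least $1-\delta$ a matrix $P$ such that
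$$A\preceq P\preceq O(\kappa_\star\log^2d)\,A .$$
Given such a $P$, an $\epsilon$-minimizer of $f_{A,b}$ can be found for any $b$ with $O(\sqrt{\kappa_\star}\log d\,\log(1/\epsilon))$ further queries.

**Remark 2.1 (Optimality).** Suppose that $I$ lies in the cone generated by $\mathcal M$ and that $\kappa\ge\kappa_\star$. Then the class contains every $A$ with $I\preceq A\preceq\kappa_\star I$. Hence $\Omega(\sqrt{\kappa_\star}\log(1/\epsilon))$ queries are necessary once $d$ exceeds a constant times $\kappa_\star\log^2(1/\epsilon)$ (Shamir, 2026).

The SDD matrices are exactly the nonnegative combinations of the $d^2$ matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Theorem 2.1 therefore applies to them with $\kappa_\star=1$. It has no deterministic counterpart.

**Theorem 2.2 (Deterministic Lower Bound).** Let $\kappa\ge11$ and $0<\epsilon\le10^{-4}$. Suppose that a deterministic $T$-query algorithm returns an $\epsilon$-minimizer of $f_{A,b}$ for every $b\in\mathbb R^d$ and every SDD matrix with $I\preceq A\preceq\kappa I$. Then
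$$T+1\ge\tfrac1{80}\min\big\{\sqrt\kappa\log(1/\epsilon),\ \sqrt d\big\}.$$
If $A-I$ is further restricted to be a weighted graph Laplacian, the same bound holds with $d^{1/4}$ in place of $\sqrt d$.

Conjugate gradient matches the first term of the minimum. Taking $\kappa=d$ in both theorems gives the separation.

**Corollary 2.3 (Exponential Separation).** Consider finding a $10^{-4}$-minimizer when $A$ is SDD and $I\preceq A\preceq dI$. The deterministic query complexity is $\Theta(\sqrt d)$. The randomized query complexity is $O(\log^{10}d)$, even with failure probability $1/d$.

For the last result, let $\mathcal F(\kappa_\star)$ be the class of differentiable functions $F:\mathbb R^d\to\mathbb R$ for which some unknown SDD matrix $B$, with $I\preceq B\preceq\kappa_\star I$, satisfies
$$\tfrac12h^\top Bh\le F(x+h)-F(x)-\langle\nabla F(x),h\rangle\le\tfrac{\kappa_\star}2h^\top Bh\qquad\text{for all }x,h .$$

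**Theorem 2.4 (No Acceleration beyond Quadratics).** There is a universal constant $C$ with the following property. For $\kappa_\star\ge22$ and $d\ge C\kappa_\star^8$, there is a distribution on $\mathcal F(\kappa_\star)$ under which every randomized algorithm making at most $\kappa_\star/22-1$ value-and-gradient queries returns a $10^{-4}$-minimizer with probability at most $e^{-\kappa_\star}$.

**Remark 2.2.** Functions in $\mathcal F(\kappa_\star)$ have Euclidean condition number at most $\kappa_\star^2$, so Nesterov's method without preconditioning matches Theorem 2.4. In the dimension $d=\lceil C\kappa_\star^8\rceil$, the class thus has randomized complexity $\Theta(\kappa_\star)$. Its quadratic members have randomized complexity $\widetilde\Theta(\sqrt{\kappa_\star})$.

**Remark 2.3 (Scope).** Theorem 2.1 counts queries. Its algorithm solves convex programs in $m$ variables between queries, and we make no claim of nearly linear running time. The matrix $P$ need not lie in the cone, and the powers of $L$ are not optimized. We leave open whether the term $\sqrt d$ in Theorem 2.2 is tight when $\kappa\gg d$.

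### 2.1 Related Work

**Lower Bounds for Quadratics:** On orthogonally invariant classes, Krylov methods are nearly optimal among deterministic algorithms (Chou, 1987; Nemirovski, 1992). The randomized bound of Simchowitz (2018) was extended to dimension about $\sqrt\kappa$, up to logarithms, by Braverman et al. (2020). Dereziński, Epperly and Meyer (2026) obtained $\Omega(\sqrt\kappa\log(1/\epsilon))$, and Shamir (2026) gave a shorter proof. Augustino et al. (2026) prove $\Omega(\min\{\sqrt\kappa,d\})$ even for quantum queries. Dereziński, Mahoney, Meyer and Musco (2026) study the limits of deterministic methods for general linear systems under a backward error criterion. We know of no earlier exponential separation between randomized and deterministic gradient queries on a standard class of convex quadratics.

**Recovering Structured Preconditioners:** The closest work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian (2023), which builds on Jambulapati, Shiragur and Sidford (2018). They introduce the dictionary problem and solve it using matrix multiplicative weights and random sketches. Their bounds scale as $\kappa_\star^{3/2}$ for diagonal scaling and as $\kappa_\star^2$ for perturbed Laplacians. For diagonal scaling they also reach $\sqrt{\kappa_\star}$, assuming a conjectured width-independent solver for mixed semidefinite programs. Unlike us, they control running time and return an element of the cone.

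A polylogarithmic randomized bound at $\kappa_\star=1$ is thus essentially due to them. What is new in Corollary 2.3 is the deterministic lower bound. What is new in Theorem 2.1 is the optimal exponent of $\kappa_\star$, unconditionally and for every dictionary.

**Adaptive Methods and Matrix Learning:** AdaGrad (Duchi et al., 2011) and multidimensional backtracking (Kunstner et al., 2023) adapt deterministically to diagonal geometry. Theorems 2.2 and 2.4 limit what such methods can achieve for SDD geometry. Amsel et al. (2025) learn structured approximations from products, but in Frobenius norm, which does not give a preconditioner. The SDD solvers of Spielman and Teng (2014) read the entries of $A$ and lie outside our model.

**Borrowed Techniques:** We gradually remove a regularizer, as do Li, Miller and Peng (2013) and Jambulapati et al. (2023). Entropic projections are a standard tool in boosting (Kivinen and Warmuth, 1999). Section 6 combines the resisting oracle of Nemirovski and Yudin with the partial coloring argument of Beck (1981). Section 7 hides a chain from randomized queries in the manner of Woodworth and Srebro (2016).

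## 3 Proof Roadmap

### 3.1 Components of the Algorithm

We append $I$ to the dictionary, so that $m\ge2$. Let $p$ be the smallest even integer with $p\ge\log_2d$. Then $d^{1/p}\le2$, and both $p$ and $\log m$ are $O(L)$.

Randomness enters only through the following consequence of Laurent and Massart (2000, Lemma 1).

**Fact 3.1.** Let $Q,Z\succeq0$, let $g_1,\dots,g_k$ be independent samples from $\mathcal N(0,Z)$, and let $\hat Z=\frac1k\sum_ig_ig_i^\top$. For $\eta\in(0,1]$,
$$|\operatorname{tr}(Q\hat Z)-\operatorname{tr}(QZ)|\le\eta\operatorname{tr}(QZ)\tag{1}$$
with probability at least $1-2e^{-k\eta^2/16}$.

A *batch of precision $\eta$* consists of $k=\lceil C_0L/\eta^2\rceil$ fresh samples, where $C_0$ is a large universal constant. A *test* is the event (1) for a matrix $Q$ that is determined before the batch is drawn. The matrix $Q$ may depend on $A$, since tests appear only in the analysis. Conditionally on the past, each test fails with probability at most $2e^{-C_0L/16}$.

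The three propositions below hold on the event that all their tests pass. A procedure aborts if a step is undefined or a loop exceeds its stated length, so the query bounds always hold.

Our first tool converts trace bounds into norm bounds.

**Lemma 3.2 (Harmonic Averaging).** Let $X,S\succ0$ satisfy $\operatorname{tr}(SX^{p-1})\le\alpha\operatorname{tr}(X^{p-1})$, and define
$$X'=\Big(\big(1-\tfrac1p\big)X^{-1}+\tfrac1pS^{-1}\Big)^{-1}.$$
Then $\|X'\|_p\le\max\{2^{-1/p}\|X\|_p,\ 12p\alpha\}$.

The second tool is statistical. Whenever $B(w)\succ0$, write $\Phi_Z(w)=\operatorname{tr}(ZB(w)^{-1})$.

**Proposition 3.3 (Learning Weights from Samples).** Let $Z\succeq0$ be unknown. Suppose we are given a number $K$ such that some $w_\star\ge0$ satisfies $\|w_\star\|_1\le1$, $B(w_\star)\succ0$ and $\Phi_Z(w_\star)\le K$. With $O(L^5)$ samples from $\mathcal N(0,Z)$ and $O(mL^2)$ tests, one can find $w\ge0$ such that
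$$\|w\|_1\le4,\qquad B(w)\succ0,\qquad\Phi_Z(w)\le3K .$$

Together these tools solve the covering half of the program, at a cost that does not grow with $\kappa_\star$.

**Proposition 3.4 (Covering).** Suppose we are given positive prices $c\in\mathbb R^m$ and a budget $\tau$ such that some $w_\star\ge0$ satisfies $B(w_\star)\succeq A$ and $\langle c,w_\star\rangle\le\tau$. With $O(L^8)$ queries and $O(mL^4)$ tests, one can find $w\ge0$ such that
$$B(w)\succeq A\qquad\text{and}\qquad\langle c,w\rangle\le432\,p\,\tau .$$

A second use of Lemma 3.2 supplies the packing half. Set $\rho=2^{15}p^2\kappa_\star$.

**Proposition 3.5 (Refinement).** Suppose that $A\preceq B(w_\star)\preceq\kappa_\star A$ for some $w_\star\ge0$, and that we are given $P_0$ with $A\preceq P_0\preceq2\rho A$. With $O(\sqrt{\kappa_\star}L^4+L^9)$ queries and $O(mL^5)$ tests, one can find $P$ with $A\preceq P\preceq\rho A$.

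*Proof of Theorem 2.1.* Let $n=\lceil\log_2\kappa\rceil$. Put $A_i=A+2^{-i}\kappa I$ for $0\le i\le n$, and $A_{n+1}=A$. Then $A_{i+1}\preceq A_i\preceq2A_{i+1}$. A product with $A_i$ costs one query. Each $A_i$ satisfies the first hypothesis of Proposition 3.5, because the same multiple of $I$ can be added to $B(w_\star)$.

The matrix $P=2\kappa I$ satisfies $A_0\preceq P\preceq\rho A_0$. If $A_i\preceq P\preceq\rho A_i$, then $A_{i+1}\preceq P\preceq2\rho A_{i+1}$, and Proposition 3.5 restores the factor $\rho$. After $n+1$ applications we have $A\preceq P\preceq\rho A$.

There are $O(mL^5\log\kappa)=O(\delta e^{2L})$ tests in all. For $C_0$ large enough, they all pass with probability at least $1-\delta$. Finally, conjugate gradient preconditioned by $P$ finds an $\epsilon$-minimizer in $O(\sqrt\rho\log(1/\epsilon))$ queries. ∎

### 3.2 The Path behind the Lower Bounds

Let $r\ge1$ and $N=2r$. Let $\Delta$ be the Laplacian of the unweighted path on $\{0,\dots,N-1\}$, so that $0\preceq\Delta\preceq4I$. Both lower bounds use the following estimate, which is proved in Section 6.1.

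**Lemma 3.6.** Let $\mu\in(0,1]$, and let $D=\operatorname{diag}(\nu_0,\dots,\nu_{N-1})$ with $\nu_j\in[1,2]$. Put $J=\mu I+D^{-1/2}\Delta D^{-1/2}$ and $z=J^{-1}e_0$. Then
$$\sum_{j\ge r}z_j^2\ge\tfrac14e^{-6r\sqrt\mu}\|z\|^2\qquad\text{and}\qquad z^\top Jz\le10\mu\|z\|^2 .$$

## 4 Learning Weights from Samples: Proof of Proposition 3.3

For $u\ge\mathbf 1/m$ and $\beta>0$, define
$$\operatorname{val}_Z(u,\beta)=\min\{\Phi_Z(u+s):\ s\ge0,\ \|s\|_1\le\beta\}.$$
Here $u$ is the weight already committed and $\beta$ is the remaining budget. Since $B(\mathbf 1)\succeq B(w_\star)\succ0$, all matrices inverted in this section are positive definite. The function $\Phi_Z$ is convex and is nonincreasing in each coordinate.

### 4.1 The Empirical Value Is Reliable

**Lemma 4.1.** Fix $u$ and $\beta$, and then draw a batch $\hat Z$ of precision $\eta$. There are $m+1$ tests which together imply
$$\operatorname{val}_{\hat Z}(u,\beta)\ge(1-3\eta)\operatorname{val}_Z(u,\beta).$$

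*Proof.* Let $w=u+s^\circ$ attain $v=\operatorname{val}_Z(u,\beta)$, and write $B=B(w)$. Define
$$y_e=\operatorname{tr}(B^{-1}M_eB^{-1}Z)=-\partial_e\Phi_Z(w),$$
and define $\hat y_e$ in the same way with $\hat Z$ in place of $Z$. By first-order optimality, every feasible $s$ satisfies
$$\langle y,u+s\rangle\le\langle y,w\rangle=v .$$
The tests for $Q=B^{-1}M_eB^{-1}$ and $Q=B^{-1}$ give $\hat y\le(1+\eta)y$ and $\operatorname{tr}(B^{-1}\hat Z)\ge(1-\eta)v$.

For $H\succ0$, expanding $(H^{-1}-B^{-1})H(H^{-1}-B^{-1})\succeq0$ shows that $H^{-1}\succeq2B^{-1}-B^{-1}HB^{-1}$. Take $H=B(u+s)$. Then, simultaneously for all feasible $s$,
$$\Phi_{\hat Z}(u+s)\ge2\operatorname{tr}(B^{-1}\hat Z)-\langle\hat y,u+s\rangle\ge2(1-\eta)v-(1+\eta)v=(1-3\eta)v.\qquad∎$$

### 4.2 Halving the Budget

Set
$$n=\lceil\log_2m\rceil,\qquad\eta=\frac1{8n},\qquad\beta_j=2^{-j},\qquad K_j=\Big(\frac{1+\eta}{1-3\eta}\Big)^jK .$$
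The ratio in $K_j$ is at most $1+1/n$, so $K_n\le3K$. We construct $u_0\le u_1\le\dots\le u_n$ such that
$$\operatorname{val}_Z(u_j,\beta_j)\le K_j\qquad\text{and}\qquad\|u_j\|_1=1+\sum_{i<j}\beta_i\le3 .\tag{2}$$
The choice $u_0=\mathbf 1/m$ works, since $\Phi_Z(u_0+w_\star)\le\Phi_Z(w_\star)\le K$.

Given $u_j$, let $q_0$ be the uniform probability vector in $\mathbb R^m$. For $t=0,1,\dots$, do the following.

1. Draw a fresh batch $\hat Z$ of precision $\eta$. Let $\mathcal C_t$ be the closed convex set of probability vectors $q$ with $\Phi_{\hat Z}(u_j+\beta_jq)\le(1+\eta)K_j$.
2. Let $q_{t+1}$ minimize the relative entropy $\mathrm{KL}(q\,\|\,q_t)$ over $q\in\mathcal C_t$.
3. If $\|q_{t+1}-q_t\|_1\le1$, set $u_{j+1}=u_j+\beta_jq_t$ and stop.

Step 3 commits to $q_t$, which was determined before the current batch was drawn.

**The loop is short.** By (2) and monotonicity, some probability vector $q_\star$ satisfies $\Phi_Z(u_j+\beta_jq_\star)\le K_j$. Fix it at the start of the loop. One test per batch ensures that $q_\star\in\mathcal C_t$.

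Whenever $\mathrm{KL}(q_\star\|q_t)$ is finite, the projection in Step 2 exists. The Pythagorean inequality for projections onto convex sets (Csiszár, 1975) then gives
$$\mathrm{KL}(q_\star\|q_{t+1})\le\mathrm{KL}(q_\star\|q_t)-\mathrm{KL}(q_{t+1}\|q_t).$$
If the loop does not stop, the last term exceeds $\frac12$ by Pinsker's inequality. Since $\mathrm{KL}(q_\star\|q_0)\le\log m$, the loop stops within $2\log m+1$ rounds.

**The invariant is preserved.** In every round we include the tests of Lemma 4.1 for the pair $(u_j+\beta_jq_t,\ \beta_{j+1})$. In the final round, let $s=\beta_j(q_{t+1}-q_t)_+$. Then $\|s\|_1\le\beta_{j+1}$ and $u_{j+1}+s\ge u_j+\beta_jq_{t+1}$. Hence
$$(1-3\eta)\operatorname{val}_Z(u_{j+1},\beta_{j+1})\le\operatorname{val}_{\hat Z}(u_{j+1},\beta_{j+1})\le\Phi_{\hat Z}(u_j+\beta_jq_{t+1})\le(1+\eta)K_j .$$
This proves (2) for $j+1$.

**Output.** Since $\beta_n\le1/m$, every $s\ge0$ with $\|s\|_1\le\beta_n$ satisfies $s\le\mathbf 1/m$. Thus $w=u_n+\mathbf 1/m$ has $\|w\|_1\le4$ and
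$$\Phi_Z(w)\le\operatorname{val}_Z(u_n,\beta_n)\le3K .$$
There are $O(L^2)$ batches. Each has $O(L^3)$ samples and $m+2$ tests. ∎

## 5 From Traces to Preconditioners: Proof of Propositions 3.4 and 3.5

### 5.1 Proof of Lemma 3.2

By definition, $X'\preceq(1-\frac1p)^{-1}X$ and $X'\preceq pS$. Let $x_i$ be an orthonormal eigenbasis of $X'$, with eigenvalues $\lambda_i$. The first bound and Jensen's inequality give
$$\lambda_i^{p-1}\le\big(1-\tfrac1p\big)^{-(p-1)}(x_i^\top Xx_i)^{p-1}\le3\,x_i^\top X^{p-1}x_i .$$
Multiply by $\lambda_i$, sum over $i$, and apply the second bound:
$$\|X'\|_p^p\le3\operatorname{tr}(X'X^{p-1})\le3p\operatorname{tr}(SX^{p-1})\le3p\alpha\operatorname{tr}(X^{p-1})\le6p\alpha\|X\|_p^{p-1}.$$
The last step uses Hölder's inequality and $d^{1/p}\le2$. If $\|X\|_p\ge12p\alpha$, the right side is at most $\frac12\|X\|_p^p$. Otherwise it is at most $(12p\alpha)^p$. ∎

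### 5.2 Proof of Proposition 3.4

Replace $M_e$ by $\tau M_e/c_e$ and rescale the weights accordingly. The hypothesis becomes $\|w_\star\|_1\le1$, and the goal becomes $\|w\|_1\le432p$.

Start from $w_0=\mathbf 1/m$. Write $B_t=B(w_t)$ and $X_t=A^{1/2}B_t^{-1}A^{1/2}$. Since $B_0\succeq B(w_\star)/m\succeq A/m$, we have $\|X_0\|_p\le2m$.

At step $t$, let
$$Z=A^{1/2}X_t^{p-1}A^{1/2}=A(B_t^{-1}A)^{p-1}.$$
If $\xi\sim\mathcal N(0,I)$, then $g=(AB_t^{-1})^{p/2}B_t^{1/2}\xi$ has law $\mathcal N(0,Z)$. Computing $g$ costs $p/2$ queries. The last of these queries is $A^{-1}g$, so we also know $g^\top A^{-1}g$.

From one batch of precision $\frac12$, compute $K=2\operatorname{tr}(A^{-1}\hat Z)$. Since $\operatorname{tr}(A^{-1}Z)=\operatorname{tr}X_t^{p-1}$ and $B(w_\star)^{-1}\preceq A^{-1}$, one test gives
$$\Phi_Z(w_\star)\le\operatorname{tr}X_t^{p-1}\le K\le3\operatorname{tr}X_t^{p-1}.$$
Proposition 3.3 now returns $w'$ with $\|w'\|_1\le4$. The matrix $S=A^{1/2}B(w')^{-1}A^{1/2}$ satisfies
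$$\operatorname{tr}(SX_t^{p-1})=\Phi_Z(w')\le9\operatorname{tr}X_t^{p-1}.$$

Set $w_{t+1}=(1-\frac1p)w_t+\frac1pw'$. Then $\|w_{t+1}\|_1\le4$ and $X_{t+1}^{-1}=(1-\frac1p)X_t^{-1}+\frac1pS^{-1}$. Lemma 3.2 applies with $\alpha=9$.

After $t=p\lceil\log_2m\rceil$ steps, $\|X_t\|\le\|X_t\|_p\le108p$. This means that $A\preceq108pB_t$, and we return $w=108p\,w_t$. There are $O(L^2)$ steps, each with $O(pL^5)$ queries and $O(mL^2)$ tests. ∎

### 5.3 Proof of Proposition 3.5

**An approximate inverse.** The matrix $\tilde A=P_0^{-1/2}AP_0^{-1/2}$ has spectrum in $[\frac1{2\rho},1]$. A shifted Chebyshev polynomial $\chi$ of degree $O(\sqrt\rho)$ satisfies $\chi(0)=1$ and $|\chi|\le\frac13$ on this interval. Define a polynomial $q$ by $\lambda q(\lambda)=\frac34(1-\chi(\lambda))$, and set $R=P_0^{-1/2}q(\tilde A)P_0^{-1/2}$. Then
$$\tfrac12A^{-1}\preceq R\preceq A^{-1}.\tag{3}$$
We can apply $R$ exactly with $O(\sqrt\rho)$ queries. It stays fixed for the rest of the proof.

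**Iteration.** We maintain a known matrix $P_t\succeq A$, and write $X_t=R^{1/2}P_tR^{1/2}$. By (3), $\|X_0\|\le2\rho$, so $\|X_0\|_p\le4\rho$. At step $t$, let
$$Y=R^{1/2}X_t^{p-1}R^{1/2}=R(P_tR)^{p-1}.$$
The vector $(RP_t)^{p/2}P_t^{-1/2}\xi$ has law $\mathcal N(0,Y)$ and costs $O(p\sqrt\rho)$ queries. Draw a batch $\hat Y$ of precision $\frac12$. With one more query per sample, compute
$$c_e=\operatorname{tr}(M_e\hat Y),\qquad\tau=\kappa_\star\operatorname{tr}(A\hat Y).$$
The inequality $B(w_\star)\preceq\kappa_\star A$ implies $\langle c,w_\star\rangle\le\tau$. Moreover, $m+1$ tests and (3) give
$$c_e\ge\tfrac12\operatorname{tr}(M_eY)>0,\qquad\tau\le\tfrac32\kappa_\star\operatorname{tr}(AY)\le\tfrac32\kappa_\star\operatorname{tr}X_t^{p-1}.$$

Let $w$ be the output of Proposition 3.4 for these prices and this budget. Put $S=R^{1/2}B(w)R^{1/2}$. Because $w\ge0$,
$$\operatorname{tr}(SX_t^{p-1})=\sum_ew_e\operatorname{tr}(M_eY)\le2\langle c,w\rangle\le1296\,p\,\kappa_\star\operatorname{tr}X_t^{p-1}.$$
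Define
$$P_{t+1}^{-1}=\big(1-\tfrac1p\big)P_t^{-1}+\tfrac1pB(w)^{-1}.$$
Both $P_t^{-1}$ and $B(w)^{-1}$ are at most $A^{-1}$, so $P_{t+1}\succeq A$. Lemma 3.2 applies to $X_{t+1}$ with $\alpha=1296p\kappa_\star$, and $12p\alpha\le\rho/2$.

After $3p$ steps, $\|X_{3p}\|_p\le\rho/2$. By (3), $P_{3p}\preceq\frac\rho2R^{-1}\preceq\rho A$. Each step uses $O(Lp\sqrt\rho+L^8)=O(\sqrt{\kappa_\star}L^3+L^8)$ queries and $O(mL^4)$ tests. ∎

## 6 Lower Bound for Deterministic Algorithms

### 6.1 Proof of Lemma 3.6

The vector $y=D^{-1/2}z$ solves $(\mu D+\Delta)y=\sqrt{\nu_0}\,e_0$. Put $h_j=y_{j-1}-y_j$ for $1\le j<N$, and $h_N=0$. The equations indexed by $j\ge1$ read
$$h_j=h_{j+1}+\mu\nu_jy_j .$$
If $y_{N-1}=0$, they force $y=0$, which is impossible. Both claims are unchanged by a change of sign, so assume $y_{N-1}>0$.

Let $\lambda=3\sqrt\mu$. Since $\mu\le1$, we have $\frac\lambda{1+\lambda}+2\mu\le\lambda$. We show by downward induction that $y_j>0$ and $0\le h_j\le\lambda y_j$ for $1\le j<N$. This is clear for $j=N-1$. If it holds at $j+1$, then $y_j=y_{j+1}+h_{j+1}>0$ and $h_{j+1}\le\frac\lambda{1+\lambda}y_j$. The displayed equation then gives the claim at $j$.

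It follows that $e^{-\lambda}y_{j-1}\le y_j\le y_{j-1}$. Therefore
$$\sum_{j\ge r}z_j^2\ge\sum_{j\ge r}y_j^2\ge e^{-2\lambda r}\sum_{j<r}y_j^2\ge\tfrac12e^{-2\lambda r}\|y\|^2\ge\tfrac14e^{-2\lambda r}\|z\|^2 .$$
Also, $z^\top Jz=\mu\|z\|^2+\sum_jh_j^2\le(\mu+\lambda^2)\|z\|^2$. ∎

### 6.2 Sparse Sign Vectors That Avoid a Subspace

**Lemma 6.1.** Let $N\ge2$ and $s=256N$. Let $V\subseteq\mathbb R^d$ be a subspace of dimension at most $2N$, and let $\Omega'$ be a set of at least $4sN$ coordinates. There is a vector $\sigma\in\{0,\pm1\}^d$, supported in $\Omega'$, with
$$s\le|\operatorname{supp}\sigma|\le2s\qquad\text{and}\qquad\|\Pi_V\sigma\|\le s^{-4}.$$

*Proof.* Choose $s$ disjoint groups of $4N$ coordinates in $\Omega'$. A *word* selects one coordinate from each group, and we identify it with its indicator vector. There are $(4N)^s$ words, each of norm $\sqrt s$.

Express the projections of the words in an orthonormal basis of $V$, and partition them into cubes of side $s^{-4}/\sqrt{2N}$. Each cube has diameter at most $s^{-4}$. At most $s^6$ intervals are needed per coordinate, so at most $s^{12N}$ cubes are occupied. Since $s\le N^9$, this number is at most $N^{108N}<N^{s/2}$. Some cube therefore contains more than
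$$(4N)^s/N^{s/2}=2^s(4N)^{s/2}$$
words.

At most $2^s(4N)^{s/2}$ words differ from a given word in $s/2$ or fewer groups. Hence two words in this cube differ in more than $s/2$ groups. Their difference is the required $\sigma$. ∎

### 6.3 Proof of Theorem 2.2

Put $r=T+1$ and $N=2r$, and regard the output $\hat x$ as a last query $v_r$. Let
$$\mu=\max\{11/\kappa,\ N^{-2}\}\le1 .$$
We will construct $A$ and a matrix $U=[u_0,\dots,u_{N-1}]$ with orthonormal columns such that
$$b=u_0,\qquad AU=UJ,\qquad\tfrac\mu2I\preceq A\preceq\tfrac{11}2I,\qquad u_j\perp v_t\ \text{ for }t\le j .\tag{4}$$
Here $J$ is a matrix of the form in Lemma 3.6. The instance presented to the algorithm is $(2/\mu)A$, whose spectrum lies in $[1,\kappa]$. This scaling does not affect relative errors, and we suppress it.

**Why (4) suffices.** The minimizer is $Uz$, and $\hat x$ is orthogonal to $u_r,\dots,u_{N-1}$. The range of $U$ is invariant under $A$, and $J\succeq\mu I$. Lemma 3.6 therefore gives
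$$\frac{f(\hat x)-\min f}{f(0)-\min f}\ge\frac{\mu\sum_{j\ge r}z_j^2}{z^\top Jz}\ge\tfrac1{40}e^{-6r\sqrt\mu}.$$
If $\mu=N^{-2}$, the right side equals $e^{-3}/40>\epsilon$. So a correct algorithm must have $\mu=11/\kappa$ and
$$6r\sqrt\mu\ge\log\frac1{40\epsilon}\ge\tfrac12\log\frac1\epsilon .$$
This yields $r\ge\frac1{40}\sqrt\kappa\log(1/\epsilon)$. It remains to achieve (4) with an SDD matrix when $r<\sqrt d/80$, and with a regularized Laplacian when $r<d^{1/4}/80$.

**The SDD construction.** Let $s=256N$. Fix a set $\Omega$ of $6sN=6144r^2\le d$ coordinates. All vectors $u_j$ will be supported in $\Omega$.

We choose $u_0$ before any query, and $u_j$ just after receiving $v_j$. Once $v_r$ has been received, we choose all remaining vectors in turn. To choose $u_j$, let $V$ be spanned by $u_0,\dots,u_{j-1}$ and the restrictions to $\Omega$ of the queries received so far. Apply Lemma 6.1 to the coordinates of $\Omega$ outside the supports of $\sigma_0,\dots,\sigma_{j-1}$. At least $4sN$ such coordinates remain. Call the result $\sigma_j$, and set
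$$u_j=\frac{\sigma_j-\Pi_V\sigma_j}{\|\sigma_j-\Pi_V\sigma_j\|},\qquad\bar u_j=\frac{\sigma_j}{\|\sigma_j\|},\qquad\nu_j=\frac{|\operatorname{supp}\sigma_j|}s\in[1,2].$$
Both families of vectors are orthonormal, and $\|u_j-\bar u_j\|\le2s^{-4}$. Define
$$W=2I-D^{-1/2}\Delta D^{-1/2},\qquad A=(2+\mu)I-UWU^\top .$$
Since $\|W\|\le2$, all conditions in (4) hold.

The oracle can answer online. Indeed, $U^\top v_t$ is supported on indices below $t$, and $W$ is tridiagonal. Thus $Av_t$ depends only on $u_0,\dots,u_t$ and $\nu_0,\dots,\nu_t$, which have already been chosen.

To check diagonal dominance, let $\bar U=[\bar u_0,\dots,\bar u_{N-1}]$. The entries of $W$ are nonnegative, and $WD^{1/2}\mathbf 1=2D^{1/2}\mathbf 1$. For $i\in\operatorname{supp}\sigma_j$, row $i$ of $\bar UW\bar U^\top$ therefore has $\ell_1$ norm
$$\sum_lW_{jl}\sqrt{\nu_l/\nu_j}=2 .$$
Its other rows vanish. The difference $UWU^\top-\bar UW\bar U^\top$ is supported in $\Omega\times\Omega$ and has operator norm at most $8\sqrt Ns^{-4}$. Each row of the difference thus has $\ell_1$ norm at most
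$$8\sqrt Ns^{-4}\sqrt{6sN}\le N^{-2}\le\mu .$$
Every row of $UWU^\top$ has $\ell_1$ norm at most $2+\mu$, so $A$ is SDD.

**The Laplacian construction.** Take $N$ disjoint blocks of $s=5N^3$ coordinates, with indicator vectors $\mathbf 1_j$. They fit, since $sN=80r^4\le d$. Let $\theta=(1+\mu/4)^{-1}$, $D=I$ and $W=2I-\Delta$.

At the time of choosing $u_j$, consider the vectors supported in block $j$, with entries in $[-1,1]$, that are orthogonal to $\mathbf 1_j$ and to all queries so far. A vertex of this polytope has at least $s-(r+1)\ge\theta s$ entries equal to $\pm1$. Shrink such a vertex to a vector $\sigma_j$ with $\|\sigma_j\|^2=\theta s$, and put $u_j=\sigma_j/\sqrt{\theta s}$. On the union of the blocks, define
$$A=(2+\mu)I-\frac1{\theta s}\sum_{j,l}W_{jl}\big(\mathbf 1_j\mathbf 1_l^\top+\sigma_j\sigma_l^\top\big).$$
On any remaining coordinates, let $A=\frac\mu2I$.

The subtracted matrix has nonnegative entries and row sums $2/\theta=2+\mu/2$. Hence $A-\frac\mu2I$ is a graph Laplacian, and $A\preceq(4+\frac32\mu)I$. Also $AU=U(\mu I+\Delta)$. So (4) holds, and the oracle can answer online as before. ∎

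## 7 Lower Bound for Non-Quadratic Objectives: Proof of Theorem 2.4

Let $r=\lfloor\kappa_\star/22\rfloor$, $N=2r$, $s=\lfloor d/N\rfloor$ and $\gamma=10^{-6}N^{-3}$. Draw $u_0,\dots,u_{N-1}$ independently on disjoint blocks of $s$ coordinates, with independent uniform entries $\pm s^{-1/2}$. Let $U$ have these columns, and define
$$\mathcal A=\{u_j-u_{j+1}:j<N-1\},\qquad\mathcal B=\{u_j+u_{j+1}:j<N-1\}\cup\{\sqrt2\,u_0,\ \sqrt2\,u_{N-1}\}.$$
All these vectors have norm $\sqrt2$, and
$$\sum_{a\in\mathcal A}aa^\top=U\Delta U^\top,\qquad\sum_{a\in\mathcal B}aa^\top=U(4I-\Delta)U^\top .$$
With $\phi_a(x)=\frac12\big(|\langle a,x\rangle|-\gamma\|x\|\big)_+^2$, set
$$F(x)=\tfrac12\big(4+\tfrac1N\big)\|x\|^2+(N-1)\sum_{a\in\mathcal A}\phi_a(x)-\sum_{a\in\mathcal B}\phi_a(x)-\langle u_0,x\rangle .$$
The absolute values of the coefficients of the $\phi_a$ sum to at most $N^2$. The hard instance is $2NF$, which has the same approximate minimizers as $F$.

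### 7.1 Membership in the Class

Let $B_0=(4+\frac1N)I-U(4I-\Delta)U^\top$. Each row of the subtracted matrix has $\ell_1$ norm at most $4$, so $B_0$ is SDD. Moreover,
$$\tfrac1NI\preceq B_0\preceq\big(4+\tfrac1N\big)I\qquad\text{and}\qquad U\Delta U^\top\preceq B_0 .$$

Each $\phi_a$ has a Lipschitz gradient. Its Hessian vanishes where $|\langle a,x\rangle|<\gamma\|x\|$. Where the reverse inequality holds, its Hessian is
$$(\pm a-\gamma\bar x)(\pm a-\gamma\bar x)^\top-\gamma\big(|\langle a,\bar x\rangle|-\gamma\big)(I-\bar x\bar x^\top),\qquad\bar x=x/\|x\| .$$
This is within $6\gamma$ of $aa^\top$ in operator norm. Since $6\gamma N^2I\preceq\frac12B_0$, almost everywhere
$$\tfrac12B_0\preceq\nabla^2F\preceq\big(4+\tfrac1N\big)I+(N-1)U\Delta U^\top+\tfrac12B_0\preceq\big(5N+\tfrac12\big)B_0 .$$
As $\nabla F$ is Lipschitz and $10N+1\le\kappa_\star$, we conclude that $2NF\in\mathcal F(\kappa_\star)$ with $B=NB_0$.

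### 7.2 Each Query Reveals at Most One Vector

Give $u_0$ to the algorithm. We may assume that it makes exactly $r-1$ queries $x_1,\dots,x_{r-1}$ and outputs $x_r$. Consider the event
$$|\langle u_j,x_t\rangle|\le\tfrac\gamma2\|x_t\|\qquad\text{for all }1\le t\le r\text{ and }j\ge t .\tag{5}$$
Under (5), if $a$ involves only indices $j\ge t$, then $\phi_a$ and $\nabla\phi_a$ vanish at $x_t$. The other terms of $F$ involve only $u_0,\dots,u_t$.

Run the algorithm against a modified oracle that answers query $t$ using only these other terms. In this run, $x_t$ depends only on the seed and on $u_0,\dots,u_{t-1}$. By Hoeffding's inequality and a union bound, (5) fails with probability at most
$$N^2e^{-s\gamma^2/8}\le e^{-\kappa_\star},$$
provided $d\ge C\kappa_\star^8$ with $C$ large enough. When (5) holds in the modified run, induction on $t$ shows that the real run is identical to it.

### 7.3 An Output Satisfying (5) Is Inaccurate

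Let $f(x)=\frac12x^\top Hx-\langle u_0,x\rangle$ be the quadratic obtained from $F$ by setting $\gamma=0$. Then $H\succeq I/N$ and $HU=N\,U(N^{-2}I+\Delta)$. Let $x_\star$ minimize $f$, let $G=-f(x_\star)$, and let $\Pi$ project onto the span of $u_r,\dots,u_{N-1}$. Lemma 3.6, with $\mu=N^{-2}$ and $D=I$, gives
$$\|\Pi x_\star\|\ge\tfrac19\|x_\star\|\qquad\text{and}\qquad G\le\tfrac5N\|x_\star\|^2 .\tag{6}$$

For each $a$ we have $|\phi_a(x)-\frac12\langle a,x\rangle^2|\le\sqrt2\gamma\|x\|^2$. With $\zeta=3\cdot10^{-6}$, it follows that
$$|F(x)-f(x)|\le\tfrac\zeta2x^\top Hx .$$
In particular, $\min F\le-G/(1+\zeta)$.

Suppose that $x_r$ is an $\epsilon$-minimizer of $F$ with $\epsilon=10^{-4}$, and put $x'=(1-\zeta)x_r$. Since $F(0)=0$,
$$f(x')\le(1-\zeta)F(x_r)\le-\frac{(1-\zeta)(1-\epsilon)}{1+\zeta}\,G\le-(1-\epsilon-2\zeta)G .$$
Strong convexity of $f$ and (6) now give
$$\|x'-x_\star\|^2\le2N(\epsilon+2\zeta)G\le\tfrac1{900}\|x_\star\|^2 .$$
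Thus $x'\ne0$ and
$$\|\Pi x'\|\ge\big(\tfrac19-\tfrac1{30}\big)\|x_\star\|\ge\tfrac1{14}\|x'\| .$$
But (5) implies $\|\Pi x'\|\le\frac12\gamma\sqrt r\,\|x'\|<\frac1{14}\|x'\|$. The algorithm can therefore succeed only when (5) fails, which has probability at most $e^{-\kappa_\star}$. ∎

## References

- N. Amsel et al. Query efficient structured matrix learning. Preprint, 2025.
- B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.
- J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- A. W. Chou. On the optimality of Krylov information. *Journal of Complexity*, 1987.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
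- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026. arXiv:2602.04842.
- M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545, 2026.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.
- A. Jambulapati, K. Shiragur and A. Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. Preprint, 2018.
- J. Kivinen and M. K. Warmuth. Boosting as entropy projection. *COLT*, 1999.
- F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.
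- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- M. Li, G. L. Miller and R. Peng. Iterative row sampling. *FOCS*, 2013.
- A. S. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.
- A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv preprint, 2018.
- D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 2014.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
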